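# Unrestricted choice of components for classification and clustering of functional data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Curves are often classified or clustered through their values at a few points, chosen to optimize an empirical criterion. Existing theory keeps these points apart and requires the selected values to be nondegenerate. We determine when the search can be left unrestricted. If the curves are real analytic, then error rates and cluster tightness are estimated consistently, uniformly over all choices of points, even though the rules have infinite Vapnik–Chervonenkis dimension. For error rates no distributional assumption is needed, and for tightness a first moment suffices. Among Denjoy–Carleman classes, this distribution-free property holds for classification exactly in the quasi-analytic case. The main tool is a Glivenko–Cantelli theorem for random sets in o-minimal structures that requires no bound on their complexity. For stationary Gaussian curves with a spectral density, a search over $r$ points is consistent if the paths have $r-1$ continuous derivatives; otherwise the smallest cross-validated error is almost surely zero. We also find the exact first-order amount of overfitting on a fine grid.

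*Some key words*: Classification error rate; cross-validation; Glivenko–Cantelli class; o-minimal structure; quasi-analytic function; tightness of clusters.

## 1. INTRODUCTION

A search for the best $r$ values of a random curve compares infinitely many classifiers on one finite sample, and it is not obvious that the winner can be trusted. The question is delicate because the usual discriminant rules are invariant under linear changes of variable. Two nearby points give access to a derivative, three to a second derivative, and a fluctuation of any size can be magnified until it decides the classification.

Delaigle et al. (2012) proposed choosing the points by minimizing an estimated error rate, or a measure of cluster tightness. For Fisher's discriminants, their theory assumes Gaussian data and confines the search to points at which the covariance determinant exceeds a fixed constant. They state no result for clustering. Berrendero et al. (2018) proved consistency of a related method on a compact set where the covariance matrix is invertible. For a single point, Kuelbs et al. (2013) obtained uniform central limit theorems under conditions on the distribution of the process. They also showed that threshold rules shatter samples of Brownian motion started at zero.

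Restrictions of this kind depend on unknown quantities, and they exclude the coalescing points through which derivatives enter. The standard distribution-free argument cannot remove them. Indeed, $n$ polynomials can display all $2^n$ sign patterns at $2^n$ points, so even one-point threshold rules have infinite Vapnik–Chervonenkis dimension on analytic curves.

We show that a distribution-free theory nevertheless exists, and we locate its boundary. For analytic, piecewise analytic and quasi-analytic curves, the unrestricted search is consistent for every distribution and every fixed number of points. In every Denjoy–Carleman class that is not quasi-analytic, it can fail completely. For stationary Gaussian curves, consistency holds precisely when the number of points is at most one more than the number of continuous derivatives. On a grid of $L$ points, and under polynomial spectral decay, each complete group of points large enough to reach the first missing derivative contributes $\log L$ to the complexity of the search. The remaining points contribute nothing to first order.

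The central result, Theorem 1, is not specific to functional data. It gives a uniform law of large numbers for any random set whose realizations lie in an o-minimal structure. When a single formula describes the set jointly in the parameter and a finite-dimensional observation, such a law follows from finiteness of the Vapnik–Chervonenkis dimension (Stengle and Yukich, 1989; Laskowski, 1992). That argument extends to countably many formulae, but not to a general random analytic function. To our knowledge the theorem is new even in the analytic case.

The partitions in Theorem 1 resemble the cuttings of computational geometry and model theory. In particular, the idea of projecting pairwise intersections to lower the dimension appears in Chazelle et al. (1991); see also Chernikov et al. (2020). Those works concern families of bounded complexity. For an abstract characterization of classes that are Glivenko–Cantelli under every distribution, see van Handel (2013). Point selection for prediction is treated by Ferraty et al. (2010), Ji and Müller (2017) and Berrendero et al. (2019), and spurious fit in high-dimensional regression by Fan et al. (2018).

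## 2. MODEL AND METHODOLOGY FOR CLASSIFICATION

### 2.1. *Model*

The data $(X_1,I_1),\ldots,(X_n,I_n)$ are independent copies of $(X,I)$. Here $X$ is a random continuous function on $\mathcal I=[0,1]$, the label $I$ is 0 or 1, and $0<\mathrm{pr}(I=1)<1$. Let $\mathcal I_r$ be the set of vectors $t=(t_1,\ldots,t_r)$ with $0\le t_1<\cdots<t_r\le1$, and put $x(t)=(x(t_1),\ldots,x(t_r))^{\mathrm T}$.

A *family of rules* is specified by a set $\mathcal R\subset\mathbb R^r\times\mathbb R^b$ that is a finite Boolean combination of inequalities between functions built from polynomials and the exponential. The rule with points $t$ and parameter $\gamma$ assigns the curve $x$ to population
$$
J(x\mid t,\gamma)=1\{(x(t),\gamma)\in\mathcal R\}.
$$
Linear and quadratic rules threshold a polynomial of degree at most one or two in $x(t)$. They include Fisher's two discriminants and the logistic classifier. Trees and sigmoid networks of fixed size are further examples. Kernel classifiers, whose complexity grows with $n$, are not covered.

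### 2.2. *Choosing the points*

Define the true and apparent error rates, and their largest discrepancy, by
$$
\mathrm{err}(t,\gamma)=\mathrm{pr}\{J(X\mid t,\gamma)\ne I\},\qquad
\widehat{\mathrm{err}}(t,\gamma)=\frac1n\sum_{i=1}^n1\{J(X_i\mid t,\gamma)\ne I_i\},
$$
$$
\Delta_n=\sup_{t\in\mathcal I_r}\sup_{\gamma\in\mathbb R^b}|\widehat{\mathrm{err}}(t,\gamma)-\mathrm{err}(t,\gamma)|.
$$
Let $\hat\gamma(t)$ be fitted by any method, and write $\mathrm{err}(t)$ and $\widehat{\mathrm{err}}(t)$ for the two rates at $\gamma=\hat\gamma(t)$. If $\hat t$ is any minimizer of $\widehat{\mathrm{err}}(t)$ over the whole of $\mathcal I_r$, then
$$
|\widehat{\mathrm{err}}(\hat t)-\mathrm{err}(\hat t)|\le\Delta_n,\qquad
\mathrm{err}(\hat t)\le\inf_{t\in\mathcal I_r}\mathrm{err}(t)+2\Delta_n. \tag{1}
$$
We therefore call the search *consistent* if $\Delta_n\to0$ almost surely.

### 2.3. *Details for Fisher's linear discriminant*

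Let $\bar v_0$ and $\bar v_1$ be the class means of the vectors $X_i(t)$, and let $S$ be their within-class scatter matrix. Fisher's rule with equal prior weights assigns $v=x(t)$ to population 1 if
$$
(\bar v_1-\bar v_0)^{\mathrm T}S^{-1}\{v-(\bar v_0+\bar v_1)/2\}>0. \tag{2}
$$
Let $\mathrm{cv}(t)$ be its leave-one-out error rate, counting an error whenever the leave-one-out rule is undefined. Lemma 1 in the appendix shows that $\mathrm{cv}(t)\ge\widehat{\mathrm{err}}(t)$. Hence any minimizer $\tilde t$ of $\mathrm{cv}$ satisfies
$$
\mathrm{err}(\tilde t)\le\min_{t\in\mathcal I_r}\mathrm{cv}(t)+\Delta_n,
$$
so consistency also rules out asymptotic optimism of cross-validation.

At the other extreme, we say that the search *collapses* in dimension $r$ if the following holds for every $n\ge r+3$, almost surely on the event that each population contributes at least two curves. There is a sequence in $\mathcal I_r$ along which Fisher's rule has
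$$
\mathrm{cv}(t)=\widehat{\mathrm{err}}(t)=0,
$$
while the probability that it assigns a new curve to population 0 tends to one. Both criteria then give a perfect score to classifiers that are nearly constant.

### 2.4. *Tame curves*

An *o-minimal structure* consists of a Boolean algebra of subsets of $\mathbb R^d$ for each $d$. It must contain all sets defined by polynomial inequalities, and be closed under products and projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals. A function belongs to the structure if its graph does.

We call $X$ *tame* if, for each $n$, the curves $X_1,\ldots,X_n$ almost surely belong to a common o-minimal structure. The structure may depend on the curves. Here and below, almost surely means on a Borel set of probability one.

To describe examples, let $M=(M_0,M_1,\ldots)$ satisfy $1=M_0\le M_1$, with $M_j/j!$ log-convex. The Denjoy–Carleman class $\mathcal C_M$ consists of functions that extend to a neighbourhood of $\mathcal I$ on which
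$$
|x^{(j)}|\le B^{j+1}M_j\qquad(j\ge0),
$$
where $B$ may depend on $x$. It is called quasi-analytic if $\sum_jM_j/M_{j+1}=\infty$. We use four known facts.

* **(O1)** A set defined from members of a structure, using Boolean operations and quantifiers over the reals, belongs to that structure (van den Dries, 1998, Ch. 1).
* **(O2)** If a subset of $\mathbb R^{d-1}\times\mathbb R$ belongs to an o-minimal structure and all its fibres over $\mathbb R^{d-1}$ are finite, then their sizes are bounded (van den Dries, 1998, Ch. 3).
* **(O3)** Every o-minimal structure is contained in one that contains the exponential function (Speissegger, 1999).
* **(O4)** There is an o-minimal structure containing all functions analytic on compact intervals (van den Dries, 1986). For each quasi-analytic $\mathcal C_M$, there is one containing $\mathcal C_M$ (Rolin et al., 2003).

Thus every random analytic curve is tame, as is every curve formed from a random finite number of pieces analytic on closed intervals. Examples include the convolution of any integrable signal with a Gaussian kernel, and splines with arbitrarily many random knots.

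## 3. CLUSTERING

Given $t\in\mathcal I_r$ and centres $c=(c_1,\ldots,c_k)$ in $\mathbb R^r$, assign a curve $x$ to the centre nearest to $x(t)$, resolving ties by the smallest index. Let $a_\ell(x)$ indicate assignment to centre $\ell$. Write $\bar X_\ell$ and $\mu_\ell$ for the sample and population means of the curves so assigned, taken to be zero for a cluster of zero mass. With $\|\cdot\|$ denoting the $L_2$ norm, put
$$
\hat\tau(t,c)=\frac1n\sum_{\ell=1}^k\sum_{i=1}^na_\ell(X_i)\|X_i-\bar X_\ell\|,\qquad
\tau(t,c)=\sum_{\ell=1}^kE\{a_\ell(X)\|X-\mu_\ell\|\}.
$$
The method of Delaigle et al. (2012) obtains centres $\hat c(t)$ from the $k$-means algorithm and minimizes $\hat\tau\{t,\hat c(t)\}$ over $t$. Uniform convergence of $\hat\tau$ to $\tau$ gives the analogue of (1), whichever local optima the algorithm returns.

## 4. THEORETICAL PROPERTIES

### 4.1. *A Glivenko–Cantelli theorem for tame random sets*

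Let $(\Omega,P)$ be a standard Borel probability space. A random subset of $\mathbb R^d$ is a Borel set $A\subset\Omega\times\mathbb R^d$, with sections $A_\omega$. Call it *tame* if any finite number of independent copies almost surely belong to a common o-minimal structure. Say that $A_\omega$ *splits* a set if it contains some but not all of its points. All proofs are in the appendix.

**THEOREM 1.** *Let $A$ be a tame random subset of $\mathbb R^d$.*

(i) *For every $\epsilon>0$, there is a finite partition of $\mathbb R^d$ each cell of which is split by $A_\omega$ with outer probability at most $\epsilon$.*

(ii) *If $\omega_1,\omega_2,\ldots$ are independent with law $P$, and $w$ is integrable, then almost surely*
$$
\sup_{\theta\in\mathbb R^d}\left|\frac1n\sum_{i=1}^nw(\omega_i)1(\theta\in A_{\omega_i})-E\{w(\omega)1(\theta\in A_\omega)\}\right|\to0 .
$$

The theorem requires neither compactness of the parameter set nor absence of atoms, and it places no tail condition on the complexity of $A_\omega$.

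### 4.2. *Classification without distributional assumptions*

Our next result identifies the smoothness needed for distribution-free consistency.

**THEOREM 2.** (i) *If $X$ is tame, then the search is consistent for every $r$, every family of rules and every conditional distribution of $I$ given $X$.*

(ii) *If $\sum_jM_j/M_{j+1}=\infty$, this conclusion holds for every random curve with paths in $\mathcal C_M$. If the series converges, there is a Gaussian curve with paths in $\mathcal C_M$ for which the search collapses in every dimension, whatever the conditional distribution of the label.*

For example, when $M_j=j!\{\log(j+e)\}^{aj}$ with $a\ge0$, distribution-free consistency holds if and only if $a\le1$. The case $a=0$ is that of analytic curves.

*Remark 1.* No distribution-free rate is possible, even for polynomial curves and one-point threshold rules. Given $a_n\to0$, choose increasing $n_j$ with $a_{n_j}\le2^{-j-2}$. With probability $2^{-j}$, let $X$ be of type $j$, meaning that it interpolates independent random signs at $N_j$ fixed points. Let $I$ be an independent fair coin, so that every rule has error $1/2$. Take $N_j$ so large that, given the types and labels of $n_j$ curves, the signs at some point reproduce all labels of type $j$ with probability at least $3/4$. Choosing a point from the curves of that type alone gives expected apparent error at most $1/2-2^{-j-2}$. Hence $E(\Delta_{n_j})\ge a_{n_j}$.

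### 4.3. *Curves of finite smoothness*

For nondegenerate curves, finitely many derivatives suffice, and their number determines how many points can be chosen.

**THEOREM 3.** *Let $\xi$ be a centred stationary Gaussian process with continuous paths, and suppose that the support of its spectral measure has a finite accumulation point. Assume that the law of $X$ is absolutely continuous with respect to that of $\xi$ on $\mathcal I$.*

(i) *If the paths of $\xi$ almost surely have $r-1$ continuous derivatives, then the search over $r$ points is consistent for linear and quadratic rules.*

(ii) *Otherwise, the search collapses in dimension $r$.*

The spectral condition holds whenever there is a nonzero spectral density. Absolute continuity holds, for instance, when the two populations are Gaussian with the covariance of $\xi$ and with means in its reproducing kernel Hilbert space.

For a Matérn process of index $s$, consistency holds exactly when $r<s+1$. Thus two points suffice for collapse with Ornstein–Uhlenbeck curves, and three with the continuously differentiable Matérn curves of index $3/2$. In particular, the determinant restriction of Delaigle et al. (2012) cannot simply be deleted under their smoothness assumption.

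### 4.4. *Searching over a grid*

A finite grid limits overfitting without removing it. We quantify the effect when the labels carry no information, so that every rule has error $1/2$.

**THEOREM 4.** *Let $X$ be a centred stationary Gaussian process whose spectral density lies between two positive multiples of $(1+|z|)^{-2s-1}$, where $s>0$ is not an integer. Put $m=\lfloor s\rfloor+2$, and let $I$ be a fair coin independent of $X$. For fixed $r$, let $T_r$ be the smallest apparent error among all linear rules based on $r$ points of $\{1/L,\ldots,1\}$. If $n,L\to\infty$ and $\log L=o(n)$, then*
$$
T_r=\frac12-\bigl\{\lfloor r/m\rfloor^{1/2}+o_p(1)\bigr\}\left(\frac{\log L}{2n}\right)^{1/2}.
$$

To first order, $T_r$ is therefore a staircase in $r$. Its first step occurs at the dimension where Theorem 3 gives collapse, and further steps occur at multiples of that dimension.

### 4.5. *Clustering*

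Our last result justifies the unrestricted use of the tightness criterion.

**THEOREM 5.** *If $X$ is tame and $E\|X\|<\infty$, then, for every $r$ and $k$,*
$$
\sup_{t\in\mathcal I_r}\sup_{c\in(\mathbb R^r)^k}|\hat\tau(t,c)-\tau(t,c)|\to0
$$
*almost surely.*

## APPENDIX: TECHNICAL ARGUMENTS

### *Proof of Theorem 1*

Call a finitely valued function $a(\omega,\theta)$ *cuttable* if, for each $\epsilon>0$, there is a finite partition of the parameter space with the following property. For each cell, $a(\omega,\cdot)$ is constant on that cell for all $\omega$ outside a Borel set of probability at most $\epsilon$. The exceptional set may depend on the cell.

By taking common refinements, any fixed function of finitely many cuttable functions is cuttable. Also, $a$ is cuttable if, for each $\epsilon$, it agrees with some cuttable function for all $\omega$ outside a set of probability at most $\epsilon$.

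We prove by induction on $d$, simultaneously for all standard Borel probability spaces, that indicators of tame random sets are cuttable. The case $d=0$ is trivial. Suppose that the claim holds for $d-1$, and write $\theta=(u,v)\in\mathbb R^{d-1}\times\mathbb R$. After discarding a Borel null set, each $A_\omega$ belongs to some o-minimal structure.

*Step 1: a single graph.* Let $f(\omega,u)$ be a real Borel function such that $f(\omega,\cdot)$ belongs to every structure containing $A_\omega$. We show that $\mathrm{sgn}\{v-f(\omega,u)\}$ is cuttable.

On $(\Omega^2,P^2)$, the random set $\{u:f(\omega,u)<f(\omega',u)\}$ is tame by (O1), as is the set given by the reverse inequality. Fix $0<\epsilon<1$. By induction, $\mathbb R^{d-1}$ has a finite partition such that, on each cell $U$,
$$
\mathrm{sgn}\{f(\omega,u)-f(\omega',u)\}
$$
is constant in $u$ unless $(\omega,\omega')$ lies in a Borel set $N_U$ of probability at most $\epsilon^2$.

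Fix $U$ and $u_0\in U$. Let $G$ be the set of $\omega'$ for which
$$
P\{\omega:(\omega,\omega')\in N_U\}\le\epsilon.
$$
By Fubini's theorem and Markov's inequality, $P(G)\ge1-\epsilon$.

Apply the classical Glivenko–Cantelli theorem to $f(\omega,u_0)$ under $P(\cdot\mid G)$. After removing repeats and ordering, we obtain $\omega_1,\ldots,\omega_K\in G$ whose values $v_j=f(\omega_j,u_0)$ increase strictly and leave no open gap of conditional probability greater than $\epsilon$. With $v_0=-\infty$ and $v_{K+1}=\infty$, it follows that
$$
P\{v_j<f(\omega,u_0)<v_{j+1}\}\le2\epsilon\qquad(0\le j\le K). \tag{A1}
$$
Put $f_j=f(\omega_j,\cdot)$, $f_0=-\infty$ and $f_{K+1}=\infty$. Consider the graphs and bands
$$
\{u\in U,\ v=f_j(u)\},\qquad \{u\in U,\ f_j(u)<v<f_{j+1}(u)\}.
$$
The $f_j$ may cross one another. Nevertheless these sets cover $U\times\mathbb R$, as is seen by taking the largest $j$ with $f_j(u)\le v$.

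On the $j$th graph, $\mathrm{sgn}\{v-f(\omega,u)\}$ is constant except with probability $\epsilon$, because $\omega_j\in G$.

For the $j$th band, exclude the event in (A1) and the two events that $f(\omega,\cdot)$ changes its order relative to $f_j$ or $f_{j+1}$ on $U$. Their total probability is at most $4\epsilon$. For every remaining $\omega$, either $f(\omega,\cdot)\le f_j$ throughout $U$, or $f(\omega,\cdot)\ge f_{j+1}$ throughout $U$. In both cases the sign is constant on the band. Making the covering sets disjoint completes the step.

*Step 2: a general set.* Let $a(\omega,u,v)$ be the indicator of $A$. Each fibre in $v$ is a finite union of points and intervals. Thus the limits
$$
a^\pm(\omega,u,v)=\lim_{i\to\infty}a(\omega,u,v\pm1/i),\qquad
a_0(\omega,u)=\lim_{i\to\infty}a(\omega,u,-i)
$$
exist and are Borel. The set $D$ on which $a^-$, $a$ and $a^+$ are not all equal is Borel, and has finite sections $D_{\omega,u}$.

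Let $f_l(\omega,u)$ be the $l$th smallest element of $D_{\omega,u}$. Let $b_l(\omega,u)$ and $c_l(\omega,u)$ be the values of $a-a^-$ and $a^+-a$ there. Set all three to zero if there is no $l$th element. By the Lusin–Novikov theorem, a Borel set with countable sections is a countable union of Borel graphs (Kechris, 1995, Theorem 18.10). Hence these functions, and $|D_{\omega,u}|$, are Borel.

By (O1), the functions $a_0$, $f_l$, $b_l$ and $c_l$, with $\omega$ fixed, belong to every structure containing $A_\omega$. By (O2),
$$
N(\omega)=\sup_u|D_{\omega,u}|<\infty.
$$
Each event $\{N\ge l\}$ is the projection of a Borel set, and so is measurable in the completion of $P$. Therefore $P(N>K)\to0$ as $K\to\infty$. When $N(\omega)\le K$,
$$
a=a_0+\sum_{l=1}^K\{b_l1(v\ge f_l)+c_l1(v>f_l)\}.
$$
The functions $a_0$, $b_l$ and $c_l$ are cuttable by the induction hypothesis applied to their level sets. The indicators are cuttable by Step 1. This proves (i).

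For (ii), choose a representative $\theta_j$ and an exceptional Borel set $B_j$ for each cell in (i). With $P_n$ denoting the empirical measure, the supremum is at most
$$
\max_j|(P_n-P)\{w\,a(\cdot,\theta_j)\}|+\max_j(P_n+P)(|w|1_{B_j}).
$$
Its upper limit is almost surely at most $2\max_jP(|w|1_{B_j})$, which tends to zero with $\epsilon$. ∎

### *Two lemmas on Fisher's rule*

Rule (2) is invariant under invertible linear transformations. It is also unchanged if an invertible $S$ is replaced by the total scatter matrix, since the latter adds to $S$ a positive multiple of $(\bar v_1-\bar v_0)(\bar v_1-\bar v_0)^{\mathrm T}$.

**LEMMA 1.** *A curve classified correctly by the leave-one-out rule is classified correctly by the full-sample rule.*

*Proof.* Choose coordinates in which the leave-one-out within-class scatter is the identity. Let $d$ and $g$ be the displacements of the omitted vector from the leave-one-out means of its own and the other class. Correct classification implies $|d|\le|g|$.

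Restoring the vector changes $d$ to $cd$ and adds $cdd^{\mathrm T}$ to the scatter, where $c=1-1/n'$ and $n'$ is its class size. The squared Mahalanobis distance to its own mean becomes $c^2|d|^2/(1+c|d|^2)$. That to the other mean is at least $|g|^2/(1+c|d|^2)$. The former is strictly smaller unless $d=g=0$, in which case both rules resolve the same tie. ∎

**LEMMA 2.** *Let $\xi$ be a centred continuous Gaussian process, and let $\mathcal A_1,\mathcal A_2,\ldots$ be finite subsets of $\mathcal I_r$. For each $t\in\mathcal A_l$, suppose that $\xi(t)$ has a density and that an invertible linear map takes $x(t)$ to $(W_t(x),Z_t(x))\in\mathbb R^{r-1}\times\mathbb R$. Assume that*

(a) *each $Z_t(\xi)$ is standard normal, and $E\max_{t\in\mathcal A_l}Z_t(\xi)\to\infty$;*

(b) *$\max_{t\in\mathcal A_l}|W_t(\xi)-W(\xi)|\to0$ almost surely, where $W(\xi)$ has a density.*

*If the law of $X$ is absolutely continuous with respect to that of $\xi$, then the search collapses in dimension $r$. Condition* (b) *is void when $r=1$.*

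*Proof.* First let the $X_i$ be copies of $\xi$, and fix a nonconstant $y\in\{1,3\}^n$. Put $\mathbf Z_t=(Z_t(X_1),\ldots,Z_t(X_n))^{\mathrm T}$. Let $t^l$ maximize $y^{\mathrm T}\mathbf Z_t/|y|^2$ over $\mathcal A_l$, and call the maximum $c_l$.

A maximum of jointly Gaussian standard normal variables has variance at most one. Thus (a) implies $c_l\to\infty$ in probability. The component of the process $\mathbf Z_t$ orthogonal to $y$ is independent of the process $y^{\mathrm T}\mathbf Z_t$. At $t^l$ it is therefore a standard normal vector in $y^\perp$. Along a subsequence, almost surely, $c_l\to\infty$ and
$$
\bigl(W_{t^l}(X_i),Z_{t^l}(X_i)/c_l\bigr)\to(W(X_i),y_i)\qquad(1\le i\le n). \tag{A2}
$$
This almost-sure statement passes to any absolutely continuous law. There are finitely many $y$, so we may take $y_i=1+2I_i$.

Consider the full sample or any leave-one-out sample. Since $n\ge r+3$, its within-class scatter is almost surely invertible at all the countably many candidate vectors $t$. Its total scatter at the limit in (A2) is also almost surely invertible, because $y$ is nonconstant on that sample and the $W(X_i)$ have a joint density.

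At this limit, the last column of the total scatter is a positive multiple of $\bar v_1-\bar v_0$. The discriminant, written with total scatter, is consequently a positive multiple of $v_r-2$. By continuity, both error estimates vanish for all large $l$.

Finally, condition on the training sample. For a new curve, the transformed vector tends in probability to $(W(X),0)$. This holds under the law of $\xi$, and hence under that of $X$. The new curve is thus assigned to population 0 with probability tending to one. ∎

### *Proof of Theorem 2*

Take $\Omega=C(\mathcal I)\times\{0,1\}$ and
$$
A_{(x,i)}=\{(t,\gamma)\in\mathcal I_r\times\mathbb R^b:J(x\mid t,\gamma)\ne i\}.
$$
This random set is Borel, and is tame by (O1) and (O3). Theorem 1 gives (i), and (O4) gives the first assertion of (ii).

Suppose now that the series converges. If $a_0\ge a_1\ge\cdots>0$ is summable, there is a nonzero smooth function supported in $[0,\sum_ja_j]$ whose $j$th derivative is bounded by $2^j/(a_0\cdots a_j)$ (Hörmander, 1983, Theorem 1.3.5). Take
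$$
a_0=\delta,\qquad a_j=\min(\delta,2M_{j-1}/M_j)\quad(j\ge1).
$$
The sum tends to zero with $\delta$, and the derivative bounds are at most $C_\delta M_j$. After translating and multiplying by constants, we obtain functions $\psi_1,\psi_2,\ldots$ with disjoint supports in $\mathcal I$, such that $|\psi_i^{(j)}|\le M_j$ and $\psi_i(u_i)\ne0$ for some $u_i$.

Let $\xi=\sum_i2^{-i}\eta_i\psi_i$, with independent standard normal $\eta_i$. Since $\sum_i2^{-i}|\eta_i|<\infty$ almost surely, its paths lie in $\mathcal C_M$. Apply Lemma 2 to the point sets $\{u_1,\ldots,u_{r-1},u_i\}$ for $r\le i\le r+l$, with $W=(\eta_1,\ldots,\eta_{r-1})$ and $Z=\eta_i$. ∎

### *Proof of Theorem 3*

If $\xi$ has $j$ continuous derivatives, any finite collection of distinct variables $\xi^{(i)}(u)$ with $i\le j$ has a density. Indeed, the variance of a nontrivial linear combination is the spectral integral of the squared modulus of a nonzero exponential polynomial. Such a function is entire, and cannot vanish on a set with a finite accumulation point.

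For (i), we combine the compactness argument of Ranga Rao (1962) with divided differences, a standard device for coalescing points (see Ancona and Letendre, 2021). Put
$$
D_t(x)=(x[t_1],x[t_1,t_2],\ldots,x[t_1,\ldots,t_r]).
$$
For distinct points this is an invertible linear transformation of $x(t)$. For $x\in C^{r-1}(\mathcal I)$, it extends continuously to the compact set $0\le t_1\le\cdots\le t_r\le1$. The preceding paragraph and absolute continuity show that $D_t(X)$ has a density at every point of that set.

Apart from constant rules, every linear or quadratic rule is determined by the sign of $Q\{D_t(x)\}$, where $Q$ lies on the unit sphere of the polynomials of degree at most two. At each fixed $(t,Q)$, this quantity is almost surely nonzero. By continuity, some neighbourhood of $(t,Q)$ has constant sign except with probability $\epsilon$. Finitely many such neighbourhoods cover the compact parameter set. The argument for Theorem 1(ii) now gives $\Delta_n\to0$.

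For (ii), let $j$ be the least integer for which the paths are not almost surely $C^j$. Then $1\le j\le r-1$. Let $Z_{u,h}$ be the $j$th forward difference of $\xi$ at $u$, with step $h$, divided by its standard deviation $\sigma_h$. We claim that, for each $\delta>0$, the expected maxima of finite subfamilies of
$$
\{Z_{u,h}:h>0,\ [u,u+jh]\subset[0,\delta]\} \tag{A3}
$$
are unbounded. Let $F$ be the spectral measure.

If $\int z^{2j}\,dF(z)=\infty$, Fatou's lemma gives $\sigma_h/h^j\to\infty$. The spectral representatives $(e^{izh}-1)^j/\sigma_h$ have norm one and tend pointwise to zero, so they tend weakly to zero. Family (A3) therefore contains an infinite sequence with pairwise correlations at most $1/2$. Sudakov's inequality proves the claim.

Otherwise, the $j$th mean-square derivative $\zeta$ exists, and $Z_{u,h}$ tends in mean square to a fixed positive multiple of $\zeta(u)$. If the claim failed, a separable version of $\zeta$ would be bounded on $(0,\delta)$. A separable, mean-square continuous, stationary Gaussian process is almost surely continuous or almost surely unbounded on every interval (Belyaev, 1961). Thus $\zeta$ would be continuous. Integrating it would show that $\xi$ is $C^j$, a contradiction.

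Take $\delta\to0$, choose finite subfamilies of (A3) whose expected maxima diverge, and adjoin $r-j-1$ fixed points of $(1/2,1]$. Let $W_t$ consist of the values at those points and the divided differences of orders $0,\ldots,j-1$ at $u,u+h,\ldots$. The latter converge uniformly to $\xi^{(i)}(0)/i!$, for $0\le i<j$. The limiting vector has a density, so Lemma 2 applies. ∎

### *Proof of Theorem 4*

Put $\kappa=\lfloor s\rfloor$ and $g=\lfloor r/m\rfloor$. Constants may depend on $r$, $s$ and the spectral bounds, but not on $n$ or $L$. For a finitely supported signed measure $\nu$, write $\nu(x)=\int x\,d\nu$ and $\|\nu\|_*^2=\mathrm{var}\,\nu(X)$. Let $\mathcal N$ consist of the measures with $\|\nu\|_*=1$ supported on at most $r$ grid points.

**LEMMA 3.** *For each $\delta>0$, the set $\mathcal N$ has a $\delta$-net of size at most $C_\delta L^g(\log L)^{r^2}$.*

*Proof.* Suppose that $\phi$ is supported in an interval of length $2R$, with $R\le1$, and that $|\phi^{(i)}|\le BR^{-i}$ for $i\le\kappa+2$. For $\nu\in\mathcal N$, the Cauchy–Schwarz inequality and Plancherel's identity give
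$$
|\nu(\phi)|^2\le C\int(1+|z|)^{2s+1}|\hat\phi(z)|^2\,dz\le CB^2R^{-2s}. \tag{A4}
$$
Here we used $(1+|z|)^{2s+1}\le R^{-2s-1}(1+R|z|)^{2\kappa+4}$.

Take a compactly supported orthonormal wavelet basis of class $C^{\kappa+3}$, with scaling functions at scale one. Multiply each element of scale $h\le1$ by $h^{s+1/2}$, and call the resulting functions $\psi_\lambda$. Then $|\psi_\lambda^{(i)}|\le Ch^{s-i}$ for $i\le\kappa+2$. The wavelet characterization of the Sobolev space $H^{-s-1/2}$ (Meyer, 1992, Chs 2–3) gives
$$
C^{-1}\|\nu\|_*^2\le\sum_\lambda\nu(\psi_\lambda)^2\le C\|\nu\|_*^2 \tag{A5}
$$
for every finitely supported $\nu$.

Fix $\nu\in\mathcal N$, with support $T$. At each scale, at most $C$ wavelets have supports meeting $T$. Consider one of them, of scale $h$, and let $u\in T$ lie in its support. Let $\Lambda$ exceed a sufficiently large constant and satisfy $\Lambda h\le1$. Put
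$$
V=T\cap(u-\Lambda h,u+\Lambda h),\qquad \alpha=\min(s-\kappa,\kappa+1-s)>0.
$$
Let $\chi_R$ be a rescaled smooth cutoff, equal to one within distance $R/2$ of $u$ and zero at distance $R$ or more. We claim that
$$
|\nu(\psi_\lambda)|\le C\Lambda^{-\alpha} \tag{A6}
$$
in each of two cases.

First, suppose that $|V|<m$. Let $Q$ be the Lagrange interpolant of $\psi_\lambda$ on $V$, which has degree at most $\kappa$. The function $\chi_{\Lambda h}Q$ agrees with $\psi_\lambda$ on $T$, because $\chi_{\Lambda h}=1$ on the support of $\psi_\lambda$. By Newton's interpolation formula, (A4) applies with $R=\Lambda h$ and $B=Ch^s\Lambda^\kappa$. The resulting bound is $C\Lambda^{\kappa-s}$.

Secondly, suppose that $V$ lies within distance $h/\Lambda$ of $u$. Let $Q$ be the Taylor polynomial of $\psi_\lambda$ at $u$, of degree $\kappa$. Then
$$
\chi_{\Lambda h}Q+\chi_{2h/\Lambda}(\psi_\lambda-Q)
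$$
agrees with $\psi_\lambda$ on $T$. The first term is bounded as before. For the second, (A4) applies with $R=2h/\Lambda$ and $B=Ch^s\Lambda^{-\kappa-1}$, giving $C\Lambda^{s-\kappa-1}$. This proves (A6).

Let $\mathcal D$ consist of 1 and the distances between distinct points of $T$, and define
$$
\Lambda(h)=\min_{d\in\mathcal D}\max(d/h,h/d).
$$
Whenever $\Lambda(h)$ is large, the second case applies with $\Lambda=\Lambda(h)$. For each $i$, at most $C$ scales satisfy $2^i\le\Lambda(h)<2^{i+1}$.

Now fix a large $\Lambda$. The scales with $\Lambda(h)>\Lambda$ contribute at most $C\Lambda^{-2\alpha}$ to the sum in (A5). There are at most $C\log\Lambda$ other scales. Among these, the indices with $h\le1/\Lambda$ and $|V|<m$ contribute at most $C\Lambda^{-2\alpha}\log\Lambda$.

Every remaining index has $h>1/\Lambda$ or $|V|\ge m$. In the latter case, $V$ contains a point whose rank in $T$ is a multiple of $m$. There are at most $g$ such points. The remaining indices therefore lie in a set of size at most $C_\Lambda$, determined by these points and by the dyadic roundings of the members of $\mathcal D$. There are at most $CL^g(\log L)^{r^2}$ possible index sets.

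Choose $\Lambda$ to make the discarded sum small enough in terms of $\delta$. For each index set, the retained coefficients lie in a bounded ball of bounded dimension. Covering these balls and using (A5) proves the lemma. ∎

Code each rule as a function $b$ with values $\pm1$, and put
$$
G(b)=n^{-1/2}\sum_{i=1}^n(2I_i-1)b(X_i).
$$
Its apparent error is $1/2-G(b)/(2n^{1/2})$. It suffices to show that
$$
(\log L)^{-1/2}\max_bG(b)\to(2g)^{1/2} \tag{A7}
$$
in probability.

*Upper bound.* Every nonconstant rule thresholds a standard normal variable $\nu(X)$, with $\nu\in\mathcal N$. If $\|\nu-\nu'\|_*\le\eta$, the rules with a common threshold disagree with probability at most $\eta^{1/2}+\eta$. Fix $\delta>0$. Lemma 3, together with a finite set of thresholds, provides a net of at most $L^{g+o(1)}$ rules such that each rule disagrees with one of them with probability at most $\delta$. By Hoeffding's inequality, the maximum of $G$ over the net is at most $\{(2g)^{1/2}+o_p(1)\}(\log L)^{1/2}$.

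Fix a net element $b'$ and a set of $r$ points. Let $H$ be the supremum of $|G(b)-G(b')|$ over rules on those points that disagree with $b'$ with probability at most $\delta$. The maximal inequality for Vapnik–Chervonenkis classes, applied to half-spaces in $\mathbb R^r$, gives $E(H)\le C$. The summands are bounded by 2 and have variance at most $4\delta$. Talagrand's inequality therefore gives
$$
\mathrm{pr}\bigl[H>C\{1+(\delta x)^{1/2}+xn^{-1/2}\}\bigr]\le e^{-x};
$$
see Boucheron et al. (2013, Chs 12–13). Take $x=(r+g+1)\log L$ and sum over the point sets and net elements. Since $\log L=o(n)$ and $\delta$ is arbitrary, the upper bound in (A7) follows.

*Lower bound.* The maximum is nonnegative, so assume $g\ge1$. Let $Z_a$ be the standardized difference of order $\kappa+1$ on the $m$ consecutive grid points beginning at $a/L$. Before standardization, this stationary sequence has spectral density
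$$
L|e^{iz}-1|^{2\kappa+2}\sum_{l\in\mathbb Z}f\{L(z+2\pi l)\}\qquad(|z|\le\pi),
$$
where $f$ is the spectral density of $X$. Its variance is at least $C^{-1}L^{-2s}$. The spectral density of $(Z_a)$ is thus at most $C|z|^{2\kappa+1-2s}$.

The exponent exceeds $-1$, so these densities are bounded in $L_q$ for some $1<q\le2$. By the Hausdorff–Young inequality, at most $C_\delta$ lags have absolute correlation exceeding $\delta$. We can therefore select disjoint index sets $\mathcal B_1,\ldots,\mathcal B_g$, each of size at least $c_\delta L$, such that any two distinct selected variables have absolute correlation at most $\delta$.

For $a\in\mathcal B_1\times\cdots\times\mathcal B_g$, let $b_a=\mathrm{sgn}(Z_{a_1}+\cdots+Z_{a_g})$. This rule uses at most $r$ points. Take $\delta$ small. If $a$ and $a'$ share exactly $j<g$ entries, the two sums have correlation $\rho\le j/g+C\delta$, and so
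$$
E(b_ab_{a'})=(2/\pi)\arcsin\rho\le j/g+C\delta.
$$
By Hoeffding's inequality, the corresponding sample averages are all within $\delta$ of their means with probability tending to one. Condition on curves for which this holds.

Let $G'$ be obtained from $G$ by replacing the label signs by independent standard normal variables. Then
$$
E\{G'(b_a)-G'(b_{a'})\}^2\ge2(1-j/g)(1-C\delta).
$$
Compare this process with $\{(1-C\delta)/g\}^{1/2}\sum_l\eta_{a_l}$, where the $\eta_i$ are independent standard normal variables. The Sudakov–Fernique inequality gives
$$
E\max_aG'(b_a)\ge\{1-o(1)\}\{2g(1-C\delta)\log L\}^{1/2}.
$$

To return to signs, we use Lindeberg replacement with a smoothed maximum, as in Chatterjee (2005). The function $\beta^{-1}\log\sum_a\exp\{\beta G(b_a)\}$ differs from the maximum by at most $g\beta^{-1}\log L$. Its third derivative in each multiplier is bounded by $C\beta^2n^{-3/2}$. Replacing the multipliers one at a time, and taking $\beta^3=n^{1/2}\log L$, yields
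$$
\bigl|E\max_aG(b_a)-E\max_aG'(b_a)\bigr|\le C(\log L)^{2/3}n^{-1/6}=o\{(\log L)^{1/2}\}.
$$
Changing one label changes the maximum by at most $2n^{-1/2}$, so its conditional variance is at most one by the Efron–Stein inequality. Letting $\delta\to0$ proves (A7). ∎

### *Proof of Theorem 5*

It suffices to treat one cluster. Its indicator, as a function of $(t,c)$, defines a tame random set by (O1).

Let $Q$ be a probability measure on curves with finite first moment. For an indicator $a$, put $\mu_a=Q(ax)/Q(a)$, with $\mu_a=0$ if $Q(a)=0$, and define $\Psi(Q,a)=Q(a\|x-\mu_a\|)$. Suppose that $a=a'$ outside a set $B$, and put
$$
e=Q\{a(1-a')\|x-\mu_a\|\},\qquad e'=Q\{a'(1-a)\|x-\mu_{a'}\|\}.
$$
Since $Q\{a(x-\mu_a)\}=0$, we have $\|Q\{aa'(x-\mu_a)\}\|\le e$, and similarly for $a'$. Hence $Q(aa')\|\mu_a-\mu_{a'}\|\le e+e'$, which gives
$$
|\Psi(Q,a)-\Psi(Q,a')|\le2(e+e').
$$
For $K>0$, let $\rho_K(Q)=Q\{\|x\|1(\|x\|>K)\}$. When $Q(a)>0$, we have $\|\mu_a\|\le K+\rho_K(Q)/Q(a)$. Thus $e\le2\{KQ(B)+\rho_K(Q)\}$, and likewise for $e'$. Therefore
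$$
|\Psi(Q,a)-\Psi(Q,a')|\le8\{KQ(B)+\rho_K(Q)\}. \tag{A8}
$$

Let $P$ and $P_n$ be the true and empirical laws of the curves. Take a partition from Theorem 1(i), and one representative indicator from each cell. For each representative, $\Psi(P_n,a)\to\Psi(P,a)$ almost surely, by the strong law in a separable Hilbert space. Applying (A8) to $P_n$ and to $P$ gives
$$
\limsup_{n\to\infty}\sup_a|\Psi(P_n,a)-\Psi(P,a)|\le16\{K\epsilon+\rho_K(P)\}.
$$
Let $\epsilon\to0$ and then $K\to\infty$. ∎
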